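# An accelerated proximal algorithm for tame nonconvex programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of a closed proper function $F$, bounded below, by exact proximal steps with a fixed parameter $L$. The classical method may need order $L\Delta_0/\varepsilon^2$ steps to find a subgradient of norm at most $\varepsilon$, where $\Delta_0$ is the initial gap. We give a randomized inertial proximal algorithm that needs $O(1+\sqrt{L\Delta_0}/\varepsilon)$ steps in expectation when $F$ is semialgebraic, or definable in any polynomially bounded o-minimal structure. This is the order known for convex problems, although neither convexity nor smoothness is assumed. The constant is not explicit. For semialgebraic $F$ it depends only on the dimension and on the number and degrees of the defining polynomials. In other o-minimal structures the bound holds up to a polylogarithmic factor. If $F$ has an $L$-Lipschitz gradient, evaluations of $F$ and $\nabla F$ can replace the proximal steps. In the polynomially bounded case, bounded sequences of the restarted algorithm converge to a critical point, and the sublinear Łojasiewicz rates of the proximal algorithm are squared, almost surely and up to logarithmic factors. The limit need not be isolated or a local minimizer.

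**Key words.** Proximal algorithm, acceleration, o-minimal structure, homogeneous, Łojasiewicz exponent.

## 1 Introduction

For a closed proper function $F$ on $\mathbb R^n$ that is bounded below, the proximal point algorithm of Martinet [22] and Rockafellar [23] repeats the step
$$x\ \longmapsto\ u(x)\in\operatorname*{argmin}_{u}\Big\{F(u)+\frac L2\|u-x\|^2\Big\}.\tag{1}$$
It finds a subgradient of norm at most $\varepsilon$ within $O(1+L\Delta_0/\varepsilon^2)$ steps, where $\Delta_0=F(x^0)-\inf F$. This order is attained by quadratics in one variable. Attouch and Bolte [2] proved that bounded sequences converge for nonconvex functions satisfying the Łojasiewicz inequality. If the exponent at the limit $\bar x$ is $\theta\in(1/2,1)$, the standard rates are
$$F(x^k)-F(\bar x)=O\big(k^{-\frac1{2\theta-1}}\big),\qquad \|x^k-\bar x\|=O\big(k^{-\frac{1-\theta}{2\theta-1}}\big).\tag{2}$$
Both are attained by $|x|^{1/(1-\theta)}$.

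For convex functions, inertia improves on these bounds [3, 14]. In particular, the dimension-free complexity of finding a small gradient of a smooth convex function is of order $\sqrt{L\Delta_0}/\varepsilon$ [6, 18]. Much less is known without convexity. Analyses of inertial methods through the Łojasiewicz inequality recover the exponents in (2); see, for example, [21]. Acceleration has been proved under quasar-convexity [16, 25], under an aiming condition [15], and locally for $C^2$ functions satisfying the Polyak–Łojasiewicz inequality [13]. Lipschitz second or third derivatives give the orders $\varepsilon^{-7/4}$ and $\varepsilon^{-5/3}$, up to logarithms [5]. Methods for fixed dimension also beat $\varepsilon^{-2}$, but their exponents tend to 2 as $n$ grows [17, 24]. In unrestricted dimension, acceleration is impossible for general smooth functions [6], even under the Polyak–Łojasiewicz inequality [26].

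Chen and Pan [7] studied an entropy-like version of (1) for the nonconvex problem
$$\min f_0(x)\quad\text{s.t.}\quad x\ge0,\tag{3}$$
and proposed extending proximal-like methods to wider nonconvex classes. Two features of their work are our starting point. They replace convexity by homogeneity about a solution, which enters only through Euler's identity. They also let the proximal parameter tend to zero, geometrically in their experiments.

In this paper we combine these two ideas to accelerate the proximal method on tame functions, that is, functions definable in an o-minimal structure. Such a function satisfies a substitute for Euler's identity at all levels outside a bounded number of short intervals. Inertia makes fast progress at those levels. The short intervals are crossed by recursively solving proximal subproblems with geometrically spaced parameters. These subproblems are themselves solved using only the fixed step (1).

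The main results are Propositions 3.4 and 3.5 and Corollary 4.1. When $F$ is closed, proper, bounded below and definable in a polynomially bounded structure, they give the following.

- A subgradient of norm at most $\varepsilon$ is found after at most $C(1+\sqrt{L\Delta_0}/\varepsilon)$ exact steps (1) in expectation. The constant $C$ is uniform over each definable family, and the algorithm does not need to know the family.
- If the restarted sequence is bounded, it converges to a critical point. Almost surely, both exponents in (2) are doubled, up to logarithmic factors.

The constant $C$ depends on the dimension, as it must by [6], and our proof gives no useful estimate of it. We do not claim that the order $1/\varepsilon$ is optimal within a fixed family.

Several ingredients are borrowed. Random extrapolation, which turns a function difference into an expected directional derivative, is used in [9, 11, 25]. Nested proximal terms were used for convex problems by Allen-Zhu [1]. Following a definable curve through the worst points of successive levels is Kurdyka's idea [19]. We apply it to tuples of points and then use the selection theorem of Fefferman and Shvartsman [12]. The Lipschitz geometry of definable sets is used in another way, for subgradient methods, in [8, 20].

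We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $\|\cdot\|_\infty$ for the maximum norm, and $t_+=\max\{t,0\}$. The limiting subdifferential is denoted by $\partial$. The superdifferential $\partial^+h(u)$ is the set of $\xi$ such that $h(u+d)\le h(u)+\langle\xi,d\rangle+o(\|d\|)$ as $d\to0$.

## 2 Preliminaries

We first collect the facts about definable sets and Lipschitz selections that we need, and then derive the substitute for homogeneity.

**Definition 2.1** [10] *An o-minimal structure is a collection of subsets of the spaces $\mathbb R^p$, called definable, with the following properties. It contains the semialgebraic sets and is closed under Boolean operations, products and projections. Its subsets of $\mathbb R$ are finite unions of points and intervals.*

*A function is definable if its graph is. A family $\{h_\omega\}$, with $\omega$ ranging over a subset of some $\mathbb R^p$, is definable if $(\omega,u)\mapsto h_\omega(u)$ is. The structure is polynomially bounded if every definable function of one variable is $O(t^a)$ as $t\to+\infty$, for some $a$.*

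The semialgebraic sets and the globally subanalytic sets form polynomially bounded structures. Adding the exponential function gives o-minimal structures that are not polynomially bounded. The semialgebraic functions on $\mathbb R^n$ whose graphs are described by a bounded number of polynomials of bounded degree form one definable family. From now on a structure is fixed.

**Property 2.2** [10]

(a) *A set described by a first-order formula involving definable sets is definable.*

(b) *A definable family of nonempty sets has a definable selection.*

(c) *Let $S_\omega\subseteq\mathbb R$, finitely many subsets of $S_\omega$, and finitely many functions on $S_\omega$ depend definably on $\omega$. Then there is $m$ such that each $S_\omega$ splits into at most $m$ points and open intervals with the following property. On each interval the functions are $C^1$, and each of the subsets contains the interval or is disjoint from it.*

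Part (c) is the $C^1$ cell decomposition theorem applied to fibres.

**Lemma 2.3** [12, Theorem 1.1] *There is $\gamma=\gamma(n)\ge1$ with the following property. Let $\Gamma$ assign a nonempty compact convex subset of $\mathbb R^n$ to each point of a metric space. If the restriction of $\Gamma$ to every set of at most $2^n$ points has a $\lambda$-Lipschitz selection, then $\Gamma$ has a $\gamma\lambda$-Lipschitz selection.*

The next definition lets us treat gradient steps and proximal steps together.

**Definition 2.4** *An $L$-oracle for $f:\mathbb R^n\to\mathbb R$ is a Borel map $g:\mathbb R^n\to\mathbb R^n$ such that*
$$f(x')\le f(x)+\langle g(x),x'-x\rangle+\frac L2\|x'-x\|^2\qquad\forall x,x'.\tag{4}$$
*An oracle call at $x$ returns $f(x)$ and $g(x)$.*

An $L$-Lipschitz gradient is an $L$-oracle. We show in Section 4 that (1) supplies an $L$-oracle for the Moreau envelope of $F$.

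**Property 2.5** *Let $g$ be an $L$-oracle for $f$.*

(a) *$f$ is locally Lipschitz, $g$ is locally bounded, and $g(x)\in\partial^+f(x)$.*

(b) *If $L\le1$, then $f(x-g(x))\le f(x)-\frac12\|g(x)\|^2$.*

(c) *For $\mu\ge0$, the map $g+\mu(\cdot-x)$ is an $(L+\mu)$-oracle for $f+\frac\mu2\|\cdot-x\|^2$.*

(d) *Let $h$ be any function. If a curve $u(\cdot)$ and $h\circ u$ are differentiable at $s$, then $(h\circ u)'(s)=\langle\xi,u'(s)\rangle$ for all $\xi\in\partial^+h(u(s))$.*

Part (a) holds because (4) makes $f-\frac L2\|\cdot\|^2$ concave. Parts (b) and (c) follow directly from (4). For (d), apply the definition of $\partial^+h$ on both sides of $s$.

**Definition 2.6** *A function $h:\mathbb R^n\to\mathbb R$ is $(H,\delta)$-homogeneous at the level $s$ if, on the set*
$$M_s=\{u:\ \|u\|\le1,\ |h(u)-s|\le1\},$$
*there is a map $V:M_s\to\mathbb R^n$ such that, for all $u,u'\in M_s$ and $\xi\in\partial^+h(u)$,*
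$$\begin{gathered}\|V(u)\|\le H,\qquad \|V(u)-V(u')\|\le H(\|u-u'\|+\delta),\\ \langle\xi,V(u)\rangle\ge1-H(|h(u)-s|+\delta).\end{gathered}\tag{5}$$

To explain the name, let $h$ be differentiable and homogeneous of degree $\nu>0$ about $u^*$, with $h(u^*)=0$, as in [7]. For $s>0$ put $V(u)=(u-u^*)/(\nu s)$. Euler's identity gives $\langle\nabla h,V\rangle=1+(h-s)/s$, so (5) holds with $\delta=0$ and a suitable $H$.

**Lemma 2.7** *For every definable family $\{h_\omega\}$ of real functions on $\mathbb R^n$ there is an integer $m$ with the following property. For each $\zeta>0$ there is $H_0$ such that, for all $\omega$ and all $\delta\in(0,1/2]$, the function $h_\omega$ is $(H,\delta)$-homogeneous at every level outside a union of at most $m$ intervals, each of length less than $\zeta$. Here*

(a) *$H=H_0\ln(1/\delta)$ in general;*

(b) *$H=H_0$ if the structure is polynomially bounded.*

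It will be essential that $m$ does not depend on $\zeta$.

**Proof.** Let $A>0$, $\delta\in[0,1/2]$ and $h=h_\omega$. For $u\in M_s$ define the compact convex set
$$\Gamma(u)=\big\{v:\ \|v\|_\infty\le2A,\ \ \langle\xi,v\rangle\ge1-A(|h(u)-s|+\delta)\ \ \forall\xi\in\partial^+h(u)\big\}.$$
Call $s$ *bad* for $(\omega,A,\delta)$ if there are $u_1,\dots,u_{2^n}\in M_s$ for which the system
$$v_i\in\Gamma(u_i),\qquad\|v_i-v_j\|_\infty\le A(\|u_i-u_j\|+\delta)\quad\forall i,j\tag{6}$$
has no solution.

Suppose that $s$ is not bad. Then every $\Gamma(u)$ is nonempty. Apply Lemma 2.3 to $M_s$, with distance $\|u-u'\|+\delta$ between distinct points. The resulting selection satisfies (5) with $H=2\gamma\sqrt n\,A$. It remains to control the bad levels.

By Property 2.2 (a) and (b), the bad levels form a definable family, and the points $u_i$ can be chosen as definable functions of $(\omega,A,\delta,s)$. Consider the following finite list of functions of $s$:

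- the coordinates of $u_i(s)$;
- the coordinates of $u_i(s)-u_j(s)$;
- the functions $h(u_i(s))-s$.

Each is bounded by 2 in absolute value.

Suppose that at some bad level every function $\beta$ in the list is differentiable and satisfies $|\beta'|\le A(|\beta|+\delta)$. Put $v_i=u_i'(s)$. Then $\|v_i\|_\infty\le2A$, and the second condition in (6) holds. By Property 2.5 (d), for $\xi\in\partial^+h(u_i)$,
$$\langle\xi,v_i\rangle=1+\frac{d}{ds}\big(h(u_i(s))-s\big)\ge1-A(|h(u_i)-s|+\delta).$$
Thus the $v_i$ solve (6), contrary to the choice of the $u_i$. Hence, wherever all functions in the list are differentiable, one of them satisfies
$$|\beta'|>A(|\beta|+\delta).\tag{7}$$

Apply Property 2.2 (c) to the list, to the zero sets of its members, and to the sets where (7) holds. This splits the bad set into at most $m$ points and open intervals, with $m$ independent of $(\omega,A,\delta)$. On each open interval, some $\beta$ is $C^1$ and satisfies (7) throughout. It is not identically zero there, so it never vanishes there. Therefore $\ln(|\beta|+\delta)$ is monotone on the interval, with slope larger than $A$ in absolute value.

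If such an interval has length at least $\zeta$, it contains a segment $[s_1,s_1+\zeta/2]$. Let $Q$ be the ratio of the larger to the smaller value of $|\beta|+\delta$ at the two endpoints. Then
$$Q\ge e^{A\zeta/2}.\tag{8}$$

(a) For $\delta>0$ we have $Q\le3/\delta$. With $A=6\zeta^{-1}\ln(1/\delta)$, inequality (8) gives $Q\ge\delta^{-3}>3/\delta$. So every interval is shorter than $\zeta$.

(b) Take $\delta=0$, and suppose that for every $A>0$ some $\omega$ produces an interval of length at least $\zeta$. Consider the triples consisting of $\omega$, $s_1$ and the index of $\beta$ such that $[s_1,s_1+\zeta/2]$ is bad and $\beta$ is $C^1$, nonzero and satisfies (7) on it. These form a definable family of nonempty sets indexed by $A$. A definable selection makes $Q$ a definable function of $A$, and (8) contradicts polynomial boundedness. Hence some $A$ works for all $\omega$. Finally, (5) with $\delta=0$ implies (5) for every $\delta>0$. □

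## 3 Main results

We now state the algorithm and analyze it under the following assumptions.

**(A1)** $f:\mathbb R^n\to\mathbb R$ is bounded below and has an $L$-oracle $g$, with $L>0$ known.

**(A2)** $f$ belongs to a definable family $\mathcal F$.

After dividing $f$, $g$ and the tolerance by $2L$, we may assume in the algorithm and the proofs that $L=1/2$. If $\phi$ is $f$ plus proximal terms, $g_\phi$ denotes the oracle given by Property 2.5 (c). Evaluating $\phi$ and $g_\phi$ costs one oracle call.

The basic procedure has two integer parameters, $q\ge2$ and $K\ge\max\{q,32\}$. It tries to lower $\phi$ by $\Delta$, and stops early if it finds a point where $\|g_\phi\|\le\sigma$.

**Procedure $\mathrm{Descent}(\phi,x,\Delta,\sigma)$**

Set $z:=x$ and
$$\kappa=\frac{\sqrt\Delta}{\sigma},\quad\mu=\frac1{8\kappa^2},\quad\Phi=\phi+\frac\mu2\|\cdot-x\|^2,\quad D=\frac{\Delta}{K^2},\quad N=\lceil K\kappa\rceil.$$

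**While** $\phi(z)>\phi(x)-\Delta$ and $\|g_\phi(z)\|>\sigma$, perform the following *round*.

1. If $\kappa\le1$, set $z:=z-g_\phi(z)$.
2. If $\kappa>1$, make up to $K$ independent inertial runs from $z$, and replace $z$ by the output of the first one that succeeds. If all of them fail, set $z:=\mathrm{Descent}\big(\Phi,z,\Delta/(4q^2),\sigma/2\big)$.

**Return** $z$.

**Inertial run from $z$**

Set $z_0=z$ and $p_0=0$. Draw $\tau_0,\dots,\tau_{N-1}$ independently and uniformly from $(0,1)$. For $k=0,\dots,N$, compute $\hat z_k=z_k-g_\Phi(z_k)$. The run *succeeds*, and stops with output $\hat z_k$, if
$$\Phi(\hat z_k)\le\Phi(z)-D,\tag{9}$$
or if
$$\phi(\hat z_k)\le\phi(x)-\Delta\quad\text{and}\quad\Phi(\hat z_k)\le\phi(x)+\Delta.\tag{10}$$
Otherwise, if $k=N$ the run *fails*, and if $k<N$ it continues with
$$y_k=z_k+\tau_kp_k,\quad g_k=g_\Phi(y_k),\quad z_{k+1}=y_k-g_k,\quad p_{k+1}=p_k-\tfrac14(1-\tau_k)g_k.\tag{11}$$

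The outermost call always has $\phi=f$. A recursive call replaces $\kappa$ by $\kappa/q$, so the depth is finite. A proximal term is used only when $\kappa>1$. Hence the parameters $\mu$ along a chain of calls sum to at most $\frac18\sum_{i\ge0}q^{-2i}\le\frac16$, and every function used satisfies (4) with constant 1. The accumulated terms form a single quadratic, so each oracle call involves only $O(n)$ further arithmetic operations.

We first show that the procedure is well defined and always returns a correct answer.

**Lemma 3.1** *Under (A1), a call of Descent ends after at most $5K^2$ rounds. Its output $z$ satisfies*

(a) *$\phi(z)\le\phi(x)$, and either $\phi(z)\le\phi(x)-\Delta$ or $\|g_\phi(z)\|\le\sigma$;*

(b) *$\|z-x\|\le4\big(\Delta+\phi(x)-\phi(z)\big)/\sigma$.*

*Moreover, if $\kappa>1$, then*

(c) *every round starts with $\phi(x)-\Delta<\Phi(z)\le\phi(x)$. Every round except the last lowers $\Phi$ by at least $D$ if a run succeeds, and by at least $\Delta/(4q^2)$ otherwise.*

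**Proof.** We use induction on the depth. If $\kappa\le1$, each round lowers $\phi$ by at least $\frac12\|g_\phi(z)\|^2>\frac12\sigma^2\ge\frac12\Delta$. So there are at most two rounds. The length of each step is at most $2/\sigma$ times the decrease, and (a) and (b) follow.

Let $\kappa>1$, and consider a round starting with $\Phi(z)\le\phi(x)$, as the first one does. The loop condition gives $\Phi(z)\ge\phi(z)>\phi(x)-\Delta$. A success by (9) lowers $\Phi$ by at least $D$, and a success by (10) ends the loop.

By induction, a recursive call does not increase $\Phi$. It either lowers $\Phi$ by at least $\Delta/(4q^2)$ or returns $z$ with $\|g_\Phi(z)\|\le\sigma/2$. In the second case the loop ends. Indeed, if $\phi(z)>\phi(x)-\Delta$, then $\frac\mu2\|z-x\|^2<\Delta$, and so
$$\|g_\phi(z)\|\le\frac\sigma2+\mu\|z-x\|\le\frac\sigma2+\sqrt{2\mu\Delta}=\sigma.$$
This proves (c) and (a). It also bounds the number of rounds by $K^2+4q^2\le5K^2$.

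In all cases the output satisfies $\Phi(z)\le\phi(x)+\Delta$. Since $\mu=\sigma^2/(8\Delta)$, this gives $\|z-x\|^2\le16\Delta\big(\Delta+\phi(x)-\phi(z)\big)/\sigma^2$, which implies (b). □

For a call with $\kappa>1$, define
$$r=6\kappa\sqrt\Delta,\qquad\delta=\frac1{6\kappa K^2},\qquad h(u)=\frac{\Phi(x+ru)-\phi(x)}{\Delta}.\tag{12}$$
These are fixed throughout the call. The *level* of a round starting at $z$ is $s=(\Phi(z)-\phi(x))/\Delta$.

**Lemma 3.2** *Assume (A1). If $h$ is $(H,\delta)$-homogeneous at the level of a round and $K^2\ge150H$, then each run of that round succeeds with probability at least $1/4$.*

**Proof.** We bound the energy of the run by a nonnegative martingale, and then show that a run with small energy cannot fail.

*Step 1: the martingale.* Put $U=(\Phi-\Phi(z)+D)_+$. Say that the run is *alive at $k$* if it has not succeeded at any index up to and including $k$. This event depends only on $\tau_0,\dots,\tau_{k-1}$. On it, (9) fails at $k$, so Property 2.5 (b) gives
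$$U(z_k)>\tfrac12\|g_\Phi(z_k)\|^2.\tag{13}$$

Let $\tilde g_k=g_k$ if $U(y_k)>0$, and $\tilde g_k=0$ otherwise. Set $Z_0=D$. For $k<N$, let
$$Z_{k+1}=Z_k+U(y_k)-U(z_k)-(1-\tau_k)\langle\tilde g_k,p_k\rangle$$
if the run is alive at $k$, and $Z_{k+1}=Z_k$ otherwise. Each $Z_k$ is bounded, by Property 2.5 (a).

The function $\psi(\tau)=U(z_k+\tau p_k)$ is Lipschitz and nonnegative. By Property 2.5 (d), $\psi'(\tau_k)=\langle\tilde g_k,p_k\rangle$ for almost every $\tau_k$. Integration by parts gives
$$\int_0^1\big[\psi(\tau)-\psi(0)-(1-\tau)\psi'(\tau)\big]\,d\tau=0.$$
Hence $Z$ is a martingale.

*Step 2: it dominates the energy.* We claim that, whenever the run is alive at $k$,
$$Z_k\ge U(z_k)+2\|p_k\|^2.\tag{14}$$
This holds for $k=0$. If it holds at $k<N$, then
$$Z_{k+1}\ge U(y_k)+2\|p_k\|^2-(1-\tau_k)\langle\tilde g_k,p_k\rangle.\tag{15}$$
Suppose that the run is also alive at $k+1$. Then $U(z_{k+1})>0$, so
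$$U(y_k)\ge U(z_{k+1})+\tfrac12\|g_k\|^2>0,\tag{16}$$
and $\tilde g_k=g_k$. Expanding $\|p_{k+1}\|^2$ and using (15) and (16), we get
$$Z_{k+1}\ge U(y_k)-\tfrac18\|g_k\|^2+2\|p_{k+1}\|^2\ge\max\big\{U(z_{k+1}),\tfrac34U(y_k)\big\}+2\|p_{k+1}\|^2.\tag{17}$$
This proves (14).

*Step 3: it is nonnegative, including at the stopping index.* By (15), it suffices to show that, when the run is alive at $k<N$,
$$\langle\tilde g_k,p_k\rangle\le U(y_k)+2\|p_k\|^2.$$
We may assume that $\tilde g_k=g_k$ and $\langle g_k,p_k\rangle>\|p_k\|^2$. Inequality (4) at $y_k$ and at $z_k$ gives
$$\begin{aligned}\Phi(z_k)&\le\Phi(y_k)-\tau_k\langle g_k,p_k\rangle+\tfrac12\tau_k^2\|p_k\|^2,\\ \Phi(y_k)&\le\Phi(z_k)+\tau_k\langle g_\Phi(z_k),p_k\rangle+\tfrac12\tau_k^2\|p_k\|^2.\end{aligned}$$
The first inequality implies $U(z_k)\le U(y_k)$. Adding the two and using (13), we obtain
$$\langle g_k,p_k\rangle\le\langle g_\Phi(z_k),p_k\rangle+\|p_k\|^2\le U(z_k)+\tfrac32\|p_k\|^2\le U(y_k)+\tfrac32\|p_k\|^2.$$
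Thus $Z\ge0$.

By the maximal inequality for nonnegative martingales, $\max_kZ_k\le4D$ with probability at least $3/4$. By symmetry, $\sum_{k<N}(1-\tau_k)\ge N/2$ with probability $1/2$. Both events therefore occur with probability at least $1/4$. Suppose that they occur and that the run fails. We derive a contradiction.

*Step 4: the run stays where (5) applies.* By (13), (14), (16) and (17), we have $\|p_k\|^2\le2D$ for $k\le N$, and for $k<N$
$$U(z_k)\le4D,\quad\|g_\Phi(z_k)\|^2\le8D,\quad0<U(y_k)\le\tfrac{16}3D,\quad\|g_k\|^2\le\tfrac{32}3D.$$
Since $y_k-y_{k-1}=\tau_kp_k-g_{k-1}$ for $k\ge1$, it follows that
$$|\Phi(y_k)-\Phi(z)|\le5D,\qquad\|y_k-\hat z_k\|\le5\sqrt D,\qquad\|y_k-y_{k-1}\|\le5\sqrt D.\tag{18}$$

Also $\Phi(\hat z_k)\le\Phi(z_k)\le\Phi(z)+3D\le\phi(x)+\Delta$. As (10) fails, we must have $\phi(\hat z_k)>\phi(x)-\Delta$. Hence $\frac\mu2\|\hat z_k-x\|^2<2\Delta$. Using $K\ge32$ and $\kappa>1$, we get
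$$\|y_k-x\|\le\sqrt{32}\,\kappa\sqrt\Delta+5\sqrt D\le r.$$
Together with (18), this shows that $(y_k-x)/r\in M_s$.

*Step 5: summation by parts.* Put $W_k=rV((y_k-x)/r)$, with $V$ as in (5). We have $r\le6N\sqrt D$, $r\delta\le\sqrt D$ and $\Delta\delta\le D$. Moreover, $(r/\Delta)g_k\in\partial^+h((y_k-x)/r)$. So (5) and (18) give
$$\|W_k\|\le6HN\sqrt D,\qquad\|W_k-W_{k-1}\|\le6H\sqrt D,\qquad\langle g_k,W_k\rangle\ge\Delta-6HD>0.$$
From (11) and $p_0=0$,
$$\begin{aligned}\frac N8(\Delta-6HD)&\le\sum_{k=0}^{N-1}\langle p_k-p_{k+1},W_k\rangle\\&=-\langle p_N,W_{N-1}\rangle+\sum_{k=1}^{N-1}\langle p_k,W_k-W_{k-1}\rangle\le12\sqrt2\,NHD.\end{aligned}$$
Therefore $K^2=\Delta/D\le142H$, contrary to the hypothesis. □

Suitable values of $q$ and $K$ depend on $\mathcal F$. A standard interleaving removes the need to know them. Let $\mathrm{Descent}^*$ run one copy of Descent for each admissible pair $(q,K)$ of powers of two. At time $t=1,2,\dots$, each copy for which $qK$ divides $t$ makes one oracle call. The first output produced is returned.

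That output satisfies Lemma 3.1 (a) and (b). Since $\sum1/(qK)\le1$, the total number of calls is at most $qK$ times the number needed by the copy $(q,K)$, for any admissible pair.

For $t\ge1$, put $\Lambda(t)=1$ if the structure is polynomially bounded, and $\Lambda(t)=\ln^3(2t)$ otherwise.

**Lemma 3.3** *Under (A1) and (A2), if $\kappa=\sqrt\Delta/\sigma\ge1$, then $\mathrm{Descent}^*(f,x,\Delta,\sigma)$ makes at most $C\kappa\Lambda(\kappa)$ oracle calls in expectation. The constant $C$ depends only on $\mathcal F$.*

**Proof.** At every depth, the function $h$ in (12) has the form
$$u\mapsto a f(x+ru)+b\|u\|^2+\langle c,u\rangle+d,\qquad f\in\mathcal F.$$
These functions form one definable family, which also absorbs the normalization of $L$. Let $m$ be the integer given for it by Lemma 2.7. Fix a power of two $q\ge2(m+1)$, and let $H_0$ correspond to $\zeta=1/(4q^2)$.

Choose the least admissible power of two $K$ such that $K^2\ge150H_0$ in the polynomially bounded case, and $K^2\ge150H_0\ln(6\kappa K^2)$ otherwise. Then $K=O(1)$ and $K=O(\sqrt{\ln(2\kappa)})$, respectively. Since $\kappa$ decreases with the depth, the condition $K^2\ge150H$ holds in all nested calls.

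Consider one call of this copy whose ratio $\sqrt\Delta/\sigma$ equals $\kappa'>1$. Lemma 2.7 gives at most $m$ exceptional intervals for its function $h$. By Lemma 3.1 (c), the levels of successive rounds decrease. A round with a recursive call is either the last round or lowers the level by at least $\zeta$. So at most one such round starts in each exceptional interval.

At any other level, Lemma 3.2 shows that a recursive call has conditional probability at most $(3/4)^K$. The expected number of recursive calls is therefore at most
$$m+5K^2(3/4)^K\le m+1\le q/2.$$

Let $T(\kappa')$ be the supremum of the expected cost over the calls with ratio $\kappa'$ that can arise. There are at most $5K^2$ rounds, each with at most $K$ runs, and a run costs at most $3(N+1)$ oracle calls. Conditioning at the start of each recursive call gives
$$T(\kappa')\le C_0K^4\kappa'+\frac q2\,T(\kappa'/q)\qquad(\kappa'>1),$$
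where $C_0$ is absolute. Also $T(\kappa')\le3$ for $\kappa'\le1$. Iterating, we obtain $T(\kappa)\le2C_0K^4\kappa+3q\kappa$. Interleaving multiplies this by at most $qK$, and $K^5=O(\Lambda(\kappa))$. □

The complete method uses a geometrically decreasing proximal parameter.

**Accelerated proximal algorithm**

Given $x^0$ and $\varepsilon>0$, set $x:=x^0$.

**For** $i=0,1,2,\dots$ **do**

1. Set $x:=\mathrm{Descent}^*(f,x,4^i\varepsilon^2,\varepsilon)$.
2. If $\|g(x)\|\le\varepsilon$, stop and return $x$.

**End**

**Proposition 3.4** *Under (A1) and (A2), the algorithm always stops, and its output satisfies $\|g(x)\|\le\varepsilon$ and $f(x)\le f(x^0)$. The expected number of oracle calls is at most*
$$C\,R\,\Lambda(R),\qquad R=1+\frac{\sqrt{L\,(f(x^0)-\inf f)}}{\varepsilon},$$
*where $C$ depends only on $\mathcal F$. In particular, it is at most $CR$ if the structure is polynomially bounded.*

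**Proof.** By Lemma 3.1 (a), iteration $i\ge1$ is reached only if iteration $i-1$ lowered $f$ by at least $4^{i-1}\varepsilon^2$. So the algorithm stops. If $I$ is its last index and $x$ its output, then, with $L=1/2$,
$$4^I\varepsilon^2\le\varepsilon^2+4\big(f(x^0)-f(x)\big).\tag{19}$$
In particular $2^I\le3R$. Iteration $i$ has $\kappa=2^i$. Summing the bound of Lemma 3.3 over $2^i\le3R$ proves the claim, because $R$ is unchanged by the normalization. □

Summing Lemma 3.1 (b) over the iterations and using (19) also gives, with $L=1/2$,
$$\|x-x^0\|\le26\Big(\varepsilon+\frac{f(x^0)-f(x)}{\varepsilon}\Big).\tag{20}$$

We now restart the algorithm with decreasing tolerances. Suppose that $g(x^0)\ne0$, and put $\varepsilon_j=2^{-j}\|g(x^0)\|$. *Stage* $j\ge1$ applies the algorithm to $x^{j-1}$ with tolerance $\varepsilon_j$, and its output is $x^j$. Let $j(k)$ be the number of stages completed within the first $k$ oracle calls.

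**Proposition 3.5** *Assume (A1) and (A2), and let $\{x^j\}$ be the restarted sequence.*

(a) *Suppose that the structure is polynomially bounded and that $\|g(x)\|^2\ge2\alpha(f(x)-\inf f)$ whenever $f(x)\le f(x^0)$, where $\alpha>0$. Then*
$$f(x^j)-\inf f\le4^{-j}\,\frac{\|g(x^0)\|^2}{2\alpha},$$
*and each stage makes at most $C(1+\sqrt{L/\alpha})$ oracle calls in expectation, with $C$ depending only on $\mathcal F$.*

(b) *With probability one the following holds. Suppose that $\{x^j\}$ has an accumulation point $\bar x$, and that for some $c>0$ and $\theta\in(1/2,1)$,*
$$(f(x)-f(\bar x))_+^{\theta}\le c\|g(x)\|\quad\text{for all $x$ near }\bar x.\tag{21}$$
*Then $x^j\to\bar x$ and, with $\tilde k=k/\ln^7k$,*
$$f(x^{j(k)})-f(\bar x)=O\big(\tilde k^{-\frac2{2\theta-1}}\big),\qquad\|x^{j(k)}-\bar x\|=O\big(\tilde k^{-\frac{2(1-\theta)}{2\theta-1}}\big).\tag{22}$$
*The implied constants may depend on the realization.*

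**Proof.** (a) Since $\|g(x^j)\|\le\varepsilon_j$, we have $f(x^j)-\inf f\le\varepsilon_j^2/(2\alpha)$. Proposition 3.4 then applies to stage $j+1$ with $R\le1+\sqrt{2L/\alpha}$.

(b) The values $f(x^j)$ decrease to $f(\bar x)$. Whenever $x^j$ lies in the neighbourhood where (21) holds, (21) and (20) give
$$f(x^j)-f(\bar x)\le(c\varepsilon_j)^{1/\theta},\qquad\|x^{j+1}-x^j\|\le C'\varepsilon_j^{(1-\theta)/\theta},\tag{23}$$
with $C'$ independent of $j$. The last bounds form a convergent geometric series. Starting from a large $j$ with $x^j$ close to $\bar x$, induction shows that the sequence never leaves the neighbourhood. Hence it converges to $\bar x$, and
$$\|x^j-\bar x\|=O\big(\varepsilon_j^{(1-\theta)/\theta}\big).\tag{24}$$

Let $T_{j,i}$ be the cost of iteration $i$ of stage $j$, or zero if that iteration is not reached. Lemma 3.3 gives $\mathbb E\,T_{j,i}\le C2^i(i+1)^3$. Consequently, with probability one,
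$$\sum_{j\ge1,\ i\ge0}\frac{T_{j,i}}{2^i(i+1)^5j^2}<\infty.$$
This event does not depend on $\bar x$ or $\theta$, and on it $T_{j,i}=O(2^i(i+1)^5j^2)$.

Put $b=1-1/(2\theta)>0$. By (19) and (23), the last index $I$ of stage $j$ satisfies $2^I=O(\varepsilon_j^{-b})$, and so $I=O(j)$. The first $j+1$ stages therefore cost $O(j^7\varepsilon_j^{-b})$ oracle calls in total.

For $j=j(k)$ this yields $\varepsilon_j^b=O(j^7/k)$. If $j>b^{-1}\log_2k$, then $\varepsilon_j^b=O(1/k)$ directly. In either case $\varepsilon_{j(k)}=O(\tilde k^{-1/b})$. Substituting this in (23) and (24) proves (22). □

## 4 Applications

The results of Section 3 apply directly, with $g=\nabla f$, to definable functions that are bounded below and have a Lipschitz gradient. We now derive their consequences for the quadratic and the entropy-like proximal steps. As in [2, 7], each such step is assumed to be solved exactly and globally. Ties are broken by any Borel rule.

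A function $F$ has *Łojasiewicz exponent* $\theta$ at $\bar x$ if there are $c,\rho>0$ such that
$$(F(u)-F(\bar x))_+^\theta\le c\|\xi\|\tag{25}$$
whenever $\|u-\bar x\|<\rho$, $F(u)<F(\bar x)+\rho$ and $\xi\in\partial F(u)$. A closed function definable in a polynomially bounded structure has an exponent $\theta<1$ at every point of its domain. This follows from the inequality of [4], since in such a structure the desingularizing function can be taken to be a power [10]. An exponent can always be increased.

**Corollary 4.1** *Let $F$ be a closed proper function that is bounded below and belongs to a definable family. Fix $L>0$ and $x^0\in\operatorname{dom}F$. Apply the algorithm to*
$$f(x)=\min_u\Big\{F(u)+\frac L2\|u-x\|^2\Big\},\qquad g(x)=L(x-u(x)).$$

(a) *It finds $u$ with $\operatorname{dist}(0,\partial F(u))\le\varepsilon$ after at most $CR\Lambda(R)$ steps (1) in expectation. Here $R=1+\sqrt{L(F(x^0)-\inf F)}/\varepsilon$, and $C$ depends only on the family.*

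(b) *Suppose that the structure is polynomially bounded and that the restarted sequence is bounded, which is the case if $F$ has bounded level sets. Then, almost surely, $u^j=u(x^j)$ converges to a point $\bar x$ with $0\in\partial F(\bar x)$. If $\theta\in(1/2,1)$ is an exponent of $F$ at $\bar x$, the two bounds in (22) hold for $|F(u^{j(k)})-F(\bar x)|$ and $\|u^{j(k)}-\bar x\|$, respectively.*

**Proof.** (a) Using $u(x)$ as a trial point in the definition of $f(x')$ gives (4). The optimality condition for (1) gives $g(x)\in\partial F(u(x))$. Moreover, $f\le F$ and $\inf f=\inf F$. The envelopes form a definable family, with $L$ as an additional parameter. So Proposition 3.4 applies.

(b) We have
$$f(x)=F(u(x))+\frac{\|g(x)\|^2}{2L},\qquad\|u(x)-x\|=\frac{\|g(x)\|}{L}.\tag{26}$$
Thus $F(u^j)\le f(x^0)$, which proves the assertion about bounded level sets.

Let $\bar x$ be an accumulation point of $\{x^j\}$, and hence of $\{u^j\}$. By (26), $F(u^j)\to f(\bar x)$. Lower semicontinuity and $f\le F$ give $F(\bar x)=f(\bar x)$. Since $g(x^j)\to0$, we obtain $0\in\partial F(\bar x)$.

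Take $\theta\in(1/2,1)$ satisfying (25). If $x$ is near $\bar x$ and $\|g(x)\|\le L\rho/2$, then (25) applies at $u(x)$, and
$$f(x)-f(\bar x)\le(c\|g(x)\|)^{1/\theta}+\frac{\|g(x)\|^2}{2L}=O\big(\|g(x)\|^{1/\theta}\big).$$
If $x$ is near $\bar x$ and $\|g(x)\|>L\rho/2$, the same order of bound is trivial. So (21) holds. The result follows from Proposition 3.5 (b) and (26), because the additional errors $O(\varepsilon_j^2)$ and $O(\varepsilon_j)$ are dominated by the bounds in (23) and (24). □

For problem (3), let $F=f_0$ on $\mathbb R^n_+$ and $F=+\infty$ elsewhere. If $f_0$ is differentiable, part (a) gives $u\ge0$ and a vector $g$ with $\|g\|\le\varepsilon$ such that $\nabla f_0(u)\ge g$, with equality in every coordinate where $u_i>0$. Thus $u$ is an $\varepsilon$-KKT point.

The step studied by Chen and Pan [7] can also serve as the oracle. It is
$$y\ \longmapsto\ x\in\operatorname*{argmin}_{x\ge0}\{f_0(x)+\mu d(x,y)\},\qquad d(x,y)=\sum_{i=1}^n\Big[y_i\ln\frac{y_i}{x_i}+x_i-y_i\Big].\tag{27}$$
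Here $\mu>0$ is fixed and $y\ge0$. The $i$th term equals $x_i$ if $y_i=0$, and $+\infty$ if $x_i=0<y_i$.

**Corollary 4.2** *Suppose that the structure contains the exponential function. Let $f_0$ belong to a definable family, be $C^1$ and bounded below on $\mathbb R^n_+$, and satisfy $\|\nabla f_0\|_\infty\le\mu/2$ there. Starting from $x^0>0$, one can find $x\ge0$ with*
$$\sum_{i=1}^nx_i\,(\nabla f_0(x))_i^2\le\varepsilon^2$$
*using at most $CR\ln^3(2R)$ steps (27) in expectation. Here $R=1+\sqrt{\mu(f_0(x^0)-\inf_{\mathbb R^n_+}f_0)}/\varepsilon$, and $C$ depends only on the family.*

**Proof.** For $w\in\mathbb R^n$, let $f(w)$ be the optimal value in (27) with $y_i=w_i^2$, and let $x$ be the chosen minimizer. If $w_i=0$, the gradient bound forces $x_i=0$, and we put $g_i=0$. Otherwise $x_i>0$, and optimality gives
$$t_i:=\frac{w_i^2}{x_i}=1+\frac{(\nabla f_0(x))_i}{\mu}\in\Big[\frac12,\frac32\Big].$$
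In this case put $g_i=2\mu w_i\ln t_i$.

We verify (4) with $L=8\mu$ by constructing a trial point $x'$ for $f(w')$, one coordinate at a time. Coordinates with $w_i=w_i'=0$ need no change.

Case (1): $w_i\ne0$ and $|w_i'|\le2|w_i|$. Keep $x_i'=x_i$. The $C^1$ function $v\mapsto v^2\ln(v^2/x_i)+x_i-v^2$ has derivative $g_i/\mu$ at $w_i$. For $0<|v|\le2|w_i|$, its second derivative is $2\ln(v^2/x_i)+4\le2\ln6+4<8$. So the objective increases by at most $g_i(w_i'-w_i)+4\mu(w_i'-w_i)^2$.

Case (2): $|w_i'|>2|w_i|$. Take $x_i'=(w_i')^2\ge x_i$. The $i$th term of $d$ becomes zero, and $f_0$ increases by at most $\frac\mu2(w_i')^2\le2\mu(w_i'-w_i)^2$. Since $|g_i|\le2\mu|w_i'-w_i|$, the bound of Case (1) holds again.

Hence $g$ is an $8\mu$-oracle for $f$. The functions $f$ form a definable family. They satisfy $f\ge\inf_{\mathbb R^n_+}f_0$, and $f(w^0)\le f_0(x^0)$ for $w_i^0=\sqrt{x_i^0}$. Finally, $2\sqrt t\,|\ln t|\ge|t-1|$ on $[1/2,3/2]$, so $|g_i|\ge\sqrt{x_i}\,|(\nabla f_0(x))_i|$. Proposition 3.4 completes the proof. □

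Unlike Corollary 4.1, this result controls only the scaled gradient. It does not give the sign condition on $\nabla f_0$ at the boundary.

## 5 Conclusions

For closed proper functions that are bounded below and definable in a polynomially bounded structure, exact proximal steps with a fixed parameter reach $\varepsilon$-stationarity at the convex rate $O(1+\sqrt{L\Delta_0}/\varepsilon)$ in expectation. For bounded restarted sequences, the sublinear Łojasiewicz rates are squared, almost surely and up to logarithms. The proof uses no convexity. It relies on a form of homogeneity that holds outside a bounded number of short intervals of levels.

The constants depend on the definable family and may be very large, and we have not tested the method numerically. It remains open whether these constants can be made moderate for structured problems, and whether a single inertial loop, without recursion or randomization, attains the same order.
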